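# Exact Conditions for Admissible Minimax Estimation of a Multivariate Normal Mean under Non-Normal Hierarchical Priors

Claude

*Autonomous unpublished manuscript*

The mean of a $p$-variate normal distribution with identity covariance, $p\ge3$, is estimated under quadratic loss. Under the prior, the coordinates are independent with a density $g$ up to a common scale, and the scale has an arbitrary hyperprior. For the generalized $t$ densities of power at most two, we determine in every dimension exactly when some hyperprior gives an admissible minimax estimator, and exactly when some proper hyperprior gives a minimax estimator. An explicit hyperprior works whenever any does. For Student's $t_\nu$, the second condition is $(p-4)(\nu-3)>18$. For smooth normal scale mixtures $g$ with monotone likelihood ratio in the scale and tails lighter than Cauchy, the second question is decided in all large dimensions by the sign of a one-dimensional functional of $g$, provided that it is nonzero.

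## 1. INTRODUCTION

Suppose that $X\sim N_p(\theta,I_p)$, $p\ge3$, and that $\theta$ is estimated with loss $\|\delta-\theta\|^2$. An estimator is minimax when its risk never exceeds $p$, the risk of $X$. Since Stein (1956) proved $X$ inadmissible, a central problem has been to find the priors whose Bayes estimators are both admissible and minimax.

Strawderman (1971) took $\theta_1,\dots,\theta_p$ independent $N(0,\tau^2)$ and put a hyperprior on $\tau$. He obtained proper Bayes minimax estimators for $p\ge5$, and in Strawderman (1972) he showed that no spherically symmetric ones exist for smaller $p$. Maruyama (1998) unified this class with that of Alam (1973). Other hyperpriors were treated by Faith (1978), Fourdrinier, Strawderman and Wells (1998) and Maruyama and Matsuda (2024). These results share one pattern. For a prior decaying like $\|\theta\|^{-\phi}$, admissibility requires $\phi\ge p-2$, propriety requires $\phi>p$, and minimaxity requires $\phi\le2(p-2)$, the constant of Baranchik (1970).

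All these papers vary the hyperprior and keep the first stage normal. The multiple shrinkage estimators of George (1986) and Bhagwat, Strawderman and George (2026) mix spherical priors over different centers. In applications, however, the first stage is often changed. One uses the prior

$$\pi(\theta)=\int_0^\infty\prod_{i=1}^p\frac1\tau\, g\Big(\frac{\theta_i}{\tau}\Big)H(d\tau),\tag{1.1}$$

where the density $g$ is a scale mixture of centered normals. These are the global-local priors of Polson and Scott (2011). Examples with heavy-tailed, Laplace, generalized double Pareto and exponential power $g$ appear in Angers and Berger (1991), Park and Casella (2008), Armagan, Dunson and Lee (2013) and Polson, Scott and Windle (2014). Such priors are not spherically symmetric, so the usual reduction to one variable is unavailable.

Let $\delta_H$ be the generalized Bayes estimator under (1.1). In this paper we ask for which $g$ and $p$ it can be minimax. We give the complete answer for the generalized $t$ densities of McDonald and Newey (1988),

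$$g(z)\propto(1+\xi|z|^q)^{-1/(q\xi)},\qquad 0<q\le2,\quad 0\le\xi<1,\tag{1.2}$$

where $\xi=0$ means $g(z)\propto\exp(-|z|^q/q)$. These are completely monotone in $z^2$ and hence are normal scale mixtures. We show that the exact replacement for $2(p-2)$ is

$$\phi^*=\frac{2p\{(q-1)p-q-q\xi\}}{p+q\xi(2p-1)}.\tag{1.3}$$

Some $\delta_H$ is admissible and minimax if and only if $\phi^*\ge p-2$. Some $\delta_H$ with $H$ proper is minimax if and only if $\phi^*>p$. No regularity of $H$ is assumed. The main special cases are as follows.

| First stage | Admissible minimax | Proper Bayes minimax |
|---|---|---|
| Normal | $p\ge3$ | $p\ge5$ |
| Student $t_\nu$ ($q=2$, $\xi=\frac1{\nu+1}$) | $\nu\ge3+\frac{2(p+2)}{p(p-2)}$ | $(p-4)(\nu-3)>18$ |
| Exponential power ($\xi=0$, $q\le2$) | $q\ge\frac{3p-2}{2p-2}$ | $q>\frac{3p}{2p-2}$ |
| Laplace, double Pareto ($q=1$) | never | never |

The first row is classical. For $\xi=0$, the constant (1.3) was found by Zhou and Hwang (2005) as a minimaxity bound for a non-Bayes rule of James–Stein type based on $\sum|X_i|^q$. The main step here is Lemma 2.4. It shows that, for the whole family (1.2), the hardest direction is the one in which all $|\theta_i|$ are equal.

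In Section 2.4 we leave the family (1.2) and give a criterion for general smooth $g$ in large dimensions, under the monotonicity and tail conditions stated there. It shows, for example, that a logistic first stage admits proper Bayes minimax estimators for all large $p$, whereas a hyperbolic secant first stage admits none for large $p$.

## 2. THE MAIN RESULTS

### 2.1. The Class of Generalized Bayes Estimators

Throughout, $g$ is a normal scale mixture, $H$ is a nonzero measure on $(0,\infty)$, and the marginal density $m$ of $X$ is assumed finite. Then $\delta_H(x)=x+\nabla\log m(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The prior $\pi$ is a mixture of functions $\exp(-\sum\lambda_i\theta_i^2/2)$. So is $m$, with all $\lambda_i\le1$. Hence both are nonincreasing in the absolute value of each coordinate, $\pi$ is finite and smooth off the coordinate hyperplanes, and $\log m$ and its derivatives grow at most polynomially. By Stein (1981), the risk satisfies

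$$R(\theta,\delta_H)-p=E_\theta D(X),\qquad D=2\Delta\log m+\|\nabla\log m\|^2.\tag{2.1}$$

Since $\nabla^2\log m=\operatorname{Cov}(\theta\mid x)-I$, we have $D\ge-2p$. We shall compare $D$ with the corresponding quantity for the prior. Put

$$Q=2\Delta\log\pi+\|\nabla\log\pi\|^2,\qquad M=-\nabla^2\log\pi .$$

Let $\sigma=-g'/g$ and $Y(z)=z\sigma(z)$. Fix $\theta$ with nonzero coordinates. The symbols $E$ and $\operatorname{Cov}$, when used without further indication, refer to the law of $\tau$ given $\theta$. A dot denotes differentiation in $v=-\log\tau$. Write

$$Y_i=Y(|\theta_i|/\tau),\qquad T=\sum_iY_i,\qquad y_i=EY_i,\qquad w_i=y_i/\theta_i^2 .$$

Let $W=\operatorname{diag}(w_i)$ and $\Gamma_{ij}=\operatorname{Cov}(Y_i,Y_j)/(\theta_i\theta_j)$. Differentiating (1.1) gives

$$\partial_i\log\pi=-\frac{y_i}{\theta_i},\qquad M=\operatorname{diag}\Big(\frac{E\dot Y_i-y_i}{\theta_i^2}\Big)-\Gamma,\tag{2.2}$$

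$$Q=\sum_i\theta_i^{-2}\{2EY_i^2-y_i^2+2y_i-2E\dot Y_i\}.\tag{2.3}$$

For the positive results we assume that, for some $1<q\le2$,

$$Y(z)\le z^q,\qquad 0<zY'(z)\le qY(z)\qquad(z>0),\tag{2.4}$$

and we use the hyperprior

$$H_{\phi,\beta}(d\tau)=\tau^{p-\phi-1}\exp(-\beta\tau^{-q}/q)\,d\tau,\qquad\phi,\beta>0.\tag{2.5}$$

It is proper exactly when $\phi>p$, in which case $s=\tau^{-q}$ has a gamma distribution. We denote the estimator by $\delta_{\phi,\beta}$. For normal $g$ and $\phi>p$, the prior is the multivariate $t$ considered by Fourdrinier, Strawderman and Wells (1998).

Put $\bar s=Es$, $\tilde E[\,\cdot\,]=E[s\,\cdot\,]/\bar s$ and $\tilde s=\tilde Es$, so that $\bar s\le\tilde s$. We use two standard inequalities. *Chebyshev's inequality* says that two nondecreasing functions of a real random variable have nonnegative covariance. The inequality of Brascamp and Lieb (1976) says that, under a density $e^{-V}$ with $V\in C^2$ and $\nabla^2V$ positive definite, the variance of a $C^1$ function $f$ is at most the mean of $\nabla f^{\mathsf T}(\nabla^2V)^{-1}\nabla f$.

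**LEMMA 2.1.** *Under (2.4) and (2.5), the density of $v$ given $\theta$ is log-concave, and the following hold.*

(A) $ET+\beta\bar s=\phi$ *and* $\tilde ET+\beta\tilde s=\phi+q$.

(B) $\operatorname{Cov}(Y_i,Y_j)\ge0$ *and* $\sum_j\operatorname{Cov}(Y_i,Y_j)\le E\dot Y_i$.

(C) $-W\preceq M\preceq W$.

(D) *If $\beta\ge p$, then* $\operatorname{tr}\Gamma\le q\bar s$.

*Proof.* The logarithmic derivative of the density is $\phi-\beta s-T$, which is decreasing in $v$. Integration by parts gives $E\dot f=E[f\,(T+\beta s-\phi)]$. The choices $f=1$ and $f=s$ give (A). The choice $f=Y_i$ gives $E\dot Y_i=\operatorname{Cov}(Y_i,T+\beta s)$, and (B) follows from Chebyshev's inequality.

By (B), the matrix $\operatorname{diag}(E\dot Y_i)-(\operatorname{Cov}(Y_i,Y_j))$ is diagonally dominant, so $M+W\succeq0$. Also $M\preceq W$, because $\dot Y_i\le2Y_i$. This proves (C).

For (D), note that $\dot Y_i\le qs|\theta_i|^q$. Thus $\dot Y_i^2/\theta_i^2$ is at most $qs\dot Y_i$ if $|\theta_i|\ge1$, and at most $q^2s^2$ otherwise. The Brascamp–Lieb inequality in $v$ gives

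$$\operatorname{tr}\Gamma\le E\Big[\frac{\sum_i\dot Y_i^2/\theta_i^2}{q\beta s+\sum_i\dot Y_i}\Big]\le q\bar s.\qquad\square$$

The next lemma passes from the prior to the risk. For a symmetric matrix $A\succ-I$, put

$$F(A)=\operatorname{tr}\{A-I+(I+A)^{-1}\}=\operatorname{tr}\{A^2(I+A)^{-1}\}.$$

**LEMMA 2.2.** *Under (2.4) and (2.5), $\nabla\log m$ is bounded. If moreover $I+M\succeq cI$ and $Q+F(M)\le0$ off the coordinate hyperplanes, then $\delta_{\phi,\beta}$ is minimax.*

*Proof.* The function $\log\pi$ is $C^1$. Its gradient is bounded, because $y_i\le\min(\phi,\bar s|\theta_i|^q)$ and $\bar s\le\phi/\beta$. Hence $\nabla\log m=E[\nabla\log\pi\mid x]$ is bounded.

By Lemma 2.1(C), the entries of $M$ are $O(\sum|\theta_i|^{q-2})$, which is locally integrable. So $-M$ is also the distributional Hessian of $\log\pi$, and

$$\Delta m/m=E[\Delta\pi/\pi\mid x]=E[Q+\operatorname{tr}M\mid x].$$

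Apply the Brascamp–Lieb inequality to the coordinate functions, with $V(\theta)=\|\theta-x\|^2/2-\log\pi(\theta)+\text{const}$. It gives

$$\Delta\log m=\operatorname{tr}\operatorname{Cov}(\theta\mid x)-p\le E[\operatorname{tr}(I+M)^{-1}\mid x]-p .$$

If $V$ is not $C^2$, we first mollify it. The mollified potentials converge uniformly, and their inverse Hessians are bounded by $c^{-1}$ and converge almost everywhere, so the inequality passes to the limit. Adding the two displays gives $D(x)\le E[Q+F(M)\mid x]\le0$. $\square$

When $q=2$, we have $w_i\le\bar s\le\phi/\beta$. Lemma 2.1(C) gives $\operatorname{tr}\{(W-M)(W+M)\}\ge0$, that is, $\operatorname{tr}M^2\le\operatorname{tr}W^2$. Therefore, for $q=2$ and $\beta>\phi$,

$$I+M\succeq(1-\phi/\beta)I,\qquad F(M)\le\frac{\beta\bar s}{\beta-\phi}\sum_iw_i.\tag{2.6}$$

### 2.2. The Tail of a Minimax Prior

Here $H$ is arbitrary. Deducing necessary conditions from the risk at infinity is the idea of tail minimaxity in Berger (1976). The next lemma shows that minimaxity itself supplies the regularity needed for this. Write $\mathbf 1=(1,\dots,1)$.

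**LEMMA 2.3.** *Suppose that $\delta_H$ is minimax, and let $z\in(0,\infty)^p$. Then, for all large $r$,*

$$\pi(r\mathbf 1)\ge cr^{-2(p-2)}\qquad\text{and}\qquad Q(rz)\le Cr^{-3}.$$

*Proof.* Put $U(\theta)=\exp\{\frac12E_\theta\log m(X)\}$. By (2.1) and Jensen's inequality, $4\Delta U/U\le E_\theta D\le0$. So $U$ is positive and superharmonic, and by the minimum principle $r^{p-2}\min_{\|\theta\|=r}U$ is nondecreasing. Since $U$ is nonincreasing in each $|\theta_i|$, it follows that

$$U(R\mathbf 1)\ge c(r/R)^{p-2}U(r\mathbf 1)\qquad(R\ge r>0).\tag{2.7}$$

A $N_p(r\mathbf 1,I_p)$ vector lies in $[r/2,2r]^p$ except with probability $O(e^{-cr^2})$. Also $|\log m(x)|\le C(1+\|x\|^2)$, and every unit cube has $\pi$-mass at most $Cm(0)$. Monotonicity therefore gives, for large $r$,

$$\tfrac12m(2r\mathbf 1)\le U(r\mathbf 1)^2\le2m(r\mathbf 1/2),\qquad\tfrac12\pi(2r\mathbf 1)\le m(r\mathbf 1)\le\pi(r\mathbf 1/2)+O(e^{-cr^2}).$$

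By (2.7) the exponential term is negligible, so $\frac14\pi(4r\mathbf 1)\le U(r\mathbf 1)^2\le4\pi(r\mathbf 1/4)$. Using (2.7) again,

$$\pi(R\mathbf 1)\ge c(r/R)^{2(p-2)}\pi(r\mathbf 1)\qquad(R\ge r\ge r_0).\tag{2.8}$$

This proves the first assertion.

On the positive orthant, the mixture representation of $\pi$ gives $|\partial^\gamma\pi(\theta)|\le C_\gamma\,\pi(\theta/2)\prod\theta_i^{-\gamma_i}$. By (2.8) and monotonicity, $\partial^\gamma\pi=O(r^{-|\gamma|}\pi(rz))$ on the ball with center $rz$ and radius $r\min z_i/2$.

Split $\pi$ by a smooth cutoff at scale $r$, supported in this ball and equal to one on the concentric ball of half the radius. For $\|x-rz\|\le\sqrt r$, the outer part contributes $O(e^{-cr^2})$ to $m(x)$ and its derivatives. The mean value theorem, applied to the inner part, then gives

$$\partial^\gamma m(x)=\partial^\gamma\pi(rz)+O\{(1+\|x-rz\|)\,r^{-|\gamma|-1}\pi(rz)\},\qquad|\gamma|\le2.$$

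Hence $D(x)=Q(rz)+O\{(1+\|x-rz\|)r^{-3}\}$ for these $x$. Under $\theta=rz$ the remaining $x$ have probability $O(e^{-cr})$, and $D\ge-2p$ there. The inequality $E_{rz}D\le0$ now gives the second assertion. $\square$

We specialize to (1.2). Then $Y(z)=z^q/(1+\xi z^q)$ and $\dot Y_i=qY_i(1-\xi Y_i)$, so (2.4) holds when $q>1$. Formula (2.3) becomes

$$Q=\sum_iw_i\chi_i,\qquad\chi_i=2(1+q\xi)e_i-y_i-2(q-1),\qquad e_i=EY_i^2/y_i.\tag{2.9}$$

Put

$$K=\frac{2p(1+q\xi)}{p+q\xi}\ge2,\qquad L(t)=\frac{K(q+t)-t}{p}.$$

The definition (1.3) is equivalent to

$$L(t)-2(q-1)=(K-1)(t-\phi^*)/p.\tag{2.10}$$

**THEOREM 2.1.** *Let $g$ be given by (1.2). If $\delta_H$ is minimax, then $\phi^*>0$ and $\pi(\theta)\ge c(1+\|\theta\|)^{-\phi^*}$ for all $\theta$.*

*Proof.* At $\theta=r\mathbf 1$ all the $Y_i$ coincide. Put $\Phi(r)=-r\frac d{dr}\log\pi(r\mathbf 1)=py_1>0$. Differentiation gives

$$r\frac{dy_1}{dr}=E\dot Y_1-p\operatorname{Var}Y_1=qy_1+py_1^2-(p+q\xi)EY_1^2 .$$

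Eliminating $EY_1^2$ from (2.9), we obtain, for every $H$,

$$pr^2Q(r\mathbf 1)=(K-1)\Phi(\Phi-\phi^*)-Kr\Phi'.$$

Let $\phi_+=\max(\phi^*,0)$ and $\Psi=\Phi-\phi_+$. By Lemma 2.3, $Kr\Psi'\ge\Psi^2-C/r$ whenever $r$ is large and $\Psi(r)>0$. Suppose that $\Psi(r_1)>(2C/r_1)^{1/2}$ at some large $r_1$. Then $\Psi$ increases from there on and satisfies $Kr\Psi'\ge\Psi^2/2$. It would become infinite at a finite $r$, which is impossible.

Hence $\Phi\le\phi_++O(r^{-1/2})$, and integration gives $\pi(r\mathbf 1)\ge cr^{-\phi_+}$ for large $r$. Since $\pi(r\mathbf 1)\to0$ by dominated convergence, $\phi^*>0$. Monotonicity extends the bound to all $\theta$. $\square$

### 2.3. Admissibility and Minimaxity

For admissibility we use the following form of the results of Brown (1971, Theorems 4.3.1 and 5.1.1).

**THEOREM 2.2 (Brown).** *Consider the infimum of $\int\|\nabla j\|^2m\,dx$ over compactly supported Lipschitz functions $j$ equal to one on the unit ball. If it is positive, $x+\nabla\log m(x)$ is inadmissible. If it is zero and $\nabla\log m$ is bounded, this estimator is admissible.*

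**THEOREM 2.3.** *Let $g$ be given by (1.2).*

(A) *If $q>1$ and $\phi\ge p-2$, then $\delta_{\phi,\beta}$ is admissible.*

(B) *If $\phi^*<p-2$, then every minimax $\delta_H$ is inadmissible.*

*Proof.* For (A), boundedness of $g$ gives, for $R\ge1$,

$$\int_{\|x\|\le R}m\,dx\le C\int\min\{1,(R/\tau)^p\}H_{\phi,\beta}(d\tau)\le CR^2.$$

For $j=(1-\log^+\|x\|/\log R)_+$, the integral in Theorem 2.2 is therefore $O(1/\log R)$. Also $\nabla\log m$ is bounded, by Lemma 2.2.

For (B), Theorem 2.1 gives $m(x)\ge c(1+\|x\|)^{-\phi^*}$. Hence $\int_1^\infty\{r^{p-1}m(ru)\}^{-1}dr$ is bounded over unit vectors $u$. The Cauchy–Schwarz inequality along each ray shows that the infimum is positive. $\square$

We next show that the restriction in Theorem 2.1 is sharp.

**THEOREM 2.4.** *Let $g$ be given by (1.2). If $0<\phi\le\phi^*$ and $\beta\ge18p$, then $\delta_{\phi,\beta}$ is minimax. When $q=2$, it suffices that $\beta\ge p+\phi$.*

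Theorems 2.1, 2.3 and 2.4 together give the characterization. For part (C), note that the lower bound in Theorem 2.1 is not integrable when $\phi^*\le p$.

**THEOREM 2.5.** *Let $p\ge3$, and let $g$ be given by (1.2).*

(A) *Some $\delta_H$ is minimax if and only if $\phi^*>0$.*

(B) *Some $\delta_H$ is admissible and minimax if and only if $\phi^*\ge p-2$.*

(C) *Some $\delta_H$ with $H$ proper is minimax if and only if $\phi^*>p$.*

*In each case, when the condition holds, $H=H_{\phi^*,18p}$ has the stated property.*

It remains to prove Theorem 2.4. The assumption $\phi^*>0$ implies that $q>1$ and that $\eta=q\xi$ satisfies $\eta<\min(2,p-2)$. By (2.10), $\phi^*+q=\{2p(q-1)-q\}/(K-1)$. Consequently

$$\phi+q\le2p(q-1),\qquad\xi(\phi+q)\le\frac{\eta(p-1)(p+\eta)}{p+\eta(2p-1)}\le\frac p2.\tag{2.11}$$

The middle inequality uses $2(q-1)\le q$. The last is equivalent to $2(p-1)\eta^2\le p^2+p\eta$. This holds at $\eta=0$ and at $\eta=\min(2,p-2)$, and hence between them.

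**LEMMA 2.4.** *Let $g$ be given by (1.2), and let $H=H_{\phi,\beta}$ with $0<\phi\le\phi^*$. Put $\hat w_i=w_i\min(1,|\theta_i|^{2-q})$. Then*

$$\sum_i\hat w_i\chi_i\le-\frac{\beta\bar s}{p}\sum_i\hat w_i .$$

*Proof.* Put $t_i=|\theta_i|^q$, and order the coordinates so that $t_1\le\dots\le t_p$. Write

$$G_i=(1+\xi st_i)^{-1}=1-\xi Y_i,\qquad\tilde y_i=\tilde EY_i,\qquad a_i=y_i/t_i .$$

Then $Y_i=st_iG_i$ and $a_i=\bar s(1-\xi\tilde y_i)$. Moreover,

$$Y_j-Y_i=(t_j-t_i)\,sG_iG_j=(1-t_i/t_j)\,G_iY_j.\tag{2.12}$$

Let $\psi_i=2(1+q\xi)e_i-y_i-L(ET)$. By (2.10) and Lemma 2.1(A), $\chi_i\le\psi_i-\beta\bar s/p$. Now $\hat w_i=a_i\min(1,|\theta_i|^{q-2})$, and the second factor is nonincreasing in $i$. By summation by parts, it suffices to prove

$$\sum_{i\le n}a_i\psi_i\le0\qquad(n=1,\dots,p).\tag{2.13}$$

The second inequality of Lemma 2.1(B) can be written as

$$(p+q\xi)EY_i^2\le y_i(q+ET)-\sum_jE[Y_i(Y_j-Y_i)].$$

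Also $py_i^2=y_iET-\sum_jy_i(y_j-y_i)$. Hence

$$p\,a_i\psi_i\le-\sum_{j=1}^pA_{ij},\qquad A_{ij}=\frac{KE[Y_i(Y_j-Y_i)]-y_i(y_j-y_i)}{t_i}.\tag{2.14}$$

We establish three facts.

*(i) For every $n$, $\sum_{i,j\le n}A_{ij}\ge0$.* We have $A_{ii}=0$ and

$$A_{ij}+A_{ji}=\xi\bar s\{K\tilde E(Y_i-Y_j)^2-(\tilde y_i-\tilde y_j)(y_i-y_j)\}.$$

For $t_*\in[t_1,t_n]$, define $G_*,Y_*,y_*,\tilde y_*$ by the same formulas, keeping the law of $s$ fixed. Choose $t_*$ so that $\tilde y_*$ is the average of $\tilde y_1,\dots,\tilde y_n$. Then $\tilde y_*\le\tilde ET/p$, so $\xi\tilde y_*\le1/2$ by Lemma 2.1(A) and (2.11).

Apply Chebyshev's inequality to the increasing functions $s$ and $sG_i$, under the law weighted by $G_*$. With (2.12), it gives

$$|\tilde y_i-\tilde y_*|\ge|y_i-y_*|\frac{E[sG_*]}{\bar s\,EG_*}\ge(1-\xi\tilde y_*)|y_i-y_*|\ge\tfrac12|y_i-y_*|.$$

By Jensen's inequality and $K\ge2$,

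$$\sum_{i,j\le n}A_{ij}\ge n\xi\bar s\sum_{i\le n}\{K(\tilde y_i-\tilde y_*)^2-(\tilde y_i-\tilde y_*)(y_i-y_*)\}\ge0 .$$

*(ii) If $i<j$ and $\xi e_i\le1/2$, then $A_{ij}\ge0$.* Apply Chebyshev's inequality to $Y_i$ and $Y_j$, under the law weighted by $G_i$. With (2.12), it gives

$$E[Y_i(Y_j-Y_i)]\ge\frac{E[Y_iG_i]}{EG_i}(y_j-y_i)\ge(1-\xi e_i)\,y_i(y_j-y_i).$$

This suffices, since $K\ge2$.

*(iii) We have $e_1\le\dots\le e_p$, and $\xi e_i>1/2$ implies $\psi_i>0$.* Let $h$ be the density of $v$. Then $e_i$ is the mean of the increasing function $Y(e^u)$ under the density proportional to $Y(e^u)h(u-\log|\theta_i|)$. Since $h$ is log-concave, these densities increase with $i$ in likelihood ratio order. This proves the monotonicity. Next, $y_i\le e_i$ and $L(ET)\le2(q-1)$. So $\xi e_i>1/2$ gives $\psi_i\ge(1+2q\xi)e_i-2(q-1)>2-q\ge0$.

By (2.14) and (i), inequality (2.13) holds for $n=p$. If $\xi e_n\le1/2$, it follows from (i), (ii) and the monotonicity of $e_i$. If $\xi e_n>1/2$, all terms with $i>n$ are positive by (iii), so the partial sum is at most the full sum. $\square$

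*Proof of Theorem 2.4.* If $q=2$, then $\hat w_i=w_i$. The assertion for $\beta\ge p+\phi$ follows from (2.6), (2.9) and Lemmas 2.2 and 2.4.

In general, let $\beta\ge18p$. By Lemma 2.1(A) and (2.11),

$$\hat w_i\le a_i\le\bar s\le\tilde s\le(q-1)/9 .$$

Since $G_i$ is nonincreasing in $s$, we have $e_i=\tilde E[G_iY_i]/\tilde EG_i\le\tilde y_i\le\tilde st_i$. Thus $\chi_i\le6\tilde s-2(q-1)\le-(q-1)$ when $|\theta_i|<1$. For the other coordinates $w_i=\hat w_i$. Lemma 2.4 therefore yields

$$Q\le-18\bar s\sum_i\hat w_i-(q-1)\sum_i(w_i-\hat w_i).\tag{2.15}$$

By (2.2), $M=(q-1)W-N$, where

$$N=q\xi\operatorname{diag}(EY_i^2/\theta_i^2)+\Gamma\succeq0 .$$

If $|\theta_i|\ge1$, Lemma 2.1(B) gives $N_{ii}\le qw_i\le2\hat w_i$. If $|\theta_i|<1$, then

$$N_{ii}\le3e_iy_i/\theta_i^2\le3\tilde sa_i|\theta_i|^{2q-2}\le\hat w_i .$$

So $\operatorname{tr}N\le2\sum\hat w_i$. The first summand of $N$ has norm at most $\max N_{ii}\le2\bar s$, and the second has norm at most $2\bar s$ by Lemma 2.1(D). Hence $N\preceq4\bar sI$.

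Put $\hat M=(q-1)\operatorname{diag}(\hat w_i)-N$. Then $I+M\succeq I+\hat M\succeq I/2$, and

$$\operatorname{tr}\hat M^2\le\sum_i\hat w_i^2+\operatorname{tr}N^2\le9\bar s\sum_i\hat w_i .$$

Since $(I+M)^{-1}\preceq(I+\hat M)^{-1}$, we get

$$F(M)\le\operatorname{tr}(M-\hat M)+F(\hat M)\le(q-1)\sum_i(w_i-\hat w_i)+18\bar s\sum_i\hat w_i .$$

Together with (2.15), this gives $Q+F(M)\le0$. Lemma 2.2 completes the proof. $\square$

### 2.4. A Criterion for a General First Stage

Let $g$ now be any normal scale mixture that is $C^2$ on $\mathbb R$ and satisfies $Y'>0$ on $(0,\infty)$. The latter is a strict form of the monotone likelihood ratio property for the scale family. Integrability of $g$ forces $Y(\infty)>1$. Put $S=\sigma^2-2\sigma'=4(\sqrt g)''/\sqrt g$ and

$$\Lambda=\sup\Big\{\int S\,d\mu:\ \int Y\,d\mu=1\Big\},$$

where $\mu$ ranges over finitely supported probability measures on $(0,\infty)$. The constraint is the likelihood equation for $\tau$, when $\mu$ is the empirical distribution of the $|\theta_i|/\tau$.

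**THEOREM 2.6.** *Let $g$ be as above.*

(A) *If $\Lambda<0$, then for every sufficiently large $p$ some proper $H$ makes $\delta_H$ minimax.*

(B) *If $\Lambda>0$ and $Y(\infty)>2$, then for every sufficiently large $p$ no proper $H$ makes $\delta_H$ minimax.*

*Proof.* Rescaling $g$ changes neither the class of priors nor the sign of $\Lambda$, so we assume $\sigma'(0)=1$. For a normal scale mixture, $\sigma(z)/z$ is nonincreasing on $(0,\infty)$. Thus (2.4) holds with $q=2$. We have

$$z^2S(z)=Y^2+2Y-2zY'\ge Y^2-2Y,\tag{2.16}$$

and (2.3) becomes

$$Q=\sum_iE[\tau^{-2}S(\theta_i/\tau)]+\operatorname{tr}\Gamma.\tag{2.17}$$

To prove (A), note that the supremum of $\int S\,d\mu$ subject to $\int Y\,d\mu=t$ is concave in $t\in(0,Y(\infty))$. A supporting line at $t=1$ gives $S\le\Lambda+\kappa(Y-1)$. Here $\kappa>0$, since otherwise the positive function $\sqrt g$ would be eventually concave while tending to zero.

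Take $H_{\phi,\beta}$ with $\phi=p+1$ and $\beta=\phi(1+2/|\Lambda|)$. By (2.17) and Lemma 2.1, $Q\le\bar s(p\Lambda+3\kappa+2)$. By (2.6), $F(M)\le p|\Lambda|\bar s/2$. Lemma 2.2 gives minimaxity for $p\ge(6\kappa+4)/|\Lambda|$.

To prove (B), choose $\mu$ with $\int Y\,d\mu=1$ and $\int S\,d\mu>0$, and choose $z_*$ with $Y(z_*)>2$. By (2.16), $S(z_*)>0$. Mixing $\mu$ with the point mass at $z_*$, we obtain measures $\mu_t$, $1\le t\le2$, such that $\int Y\,d\mu_t=t$ and $\int S\,d\mu_t\ge3c_0$ for a fixed $c_0>0$.

Suppose that $H$ is proper and $\delta_H$ is minimax. Let

$$\phi_0=\sup\Big\{\phi:\int_1^\infty\tau^{\phi-p}H(d\tau)<\infty\Big\}\ge p .$$

If $\phi_0>2p$, then $Y(\infty)>2$ would give

$$\int_0^\infty\pi(r\mathbf 1)r^{2p-1}dr=\int\tau^pH(d\tau)\int_0^\infty g(z)^pz^{2p-1}dz<\infty,$$

contrary to Lemma 2.3. So $t=\phi_0/p$ lies in $[1,2]$. Choose $z=(z_1,\dots,z_p)$ with coordinates in the support of $\mu_t$, and with relative frequencies within $1/p$ of its weights. Put

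$$k(u)=e^{\phi_0u}\prod_ig(e^uz_i),\qquad\Sigma(u)=\frac1p\sum_ie^{2u}S(e^uz_i)-c_0 .$$

By continuity and (2.16), there are $\epsilon,C_0>0$, depending only on $g$, such that $\Sigma\ge\Sigma_0$ for all large $p$. Here $\Sigma_0=c_0$ on $[-\epsilon,\epsilon]$ and $\Sigma_0=-C_0$ elsewhere.

Since $Y$ is strictly increasing, for large $p$ the derivative $(\log k)'=\phi_0-\sum Y(e^uz_i)$ is at least $cp$ on $u\le-\epsilon/2$ and at most $-cp$ on $u\ge\epsilon/2$, uniformly in $t$. Hence, for all $p$ beyond a bound depending only on $g$,

$$d=c_0\int_{|u|\le\epsilon}e^{-|u|}k(u)\,du-C_0\int_{|u|>\epsilon}e^{|u|}k(u)\,du>0 .$$

Fix such a $p$, and define

$$J(r)=\int\Sigma_0\Big(\log\frac r\tau\Big)\,\tau^{-p}\prod_ig\Big(\frac{rz_i}\tau\Big)H(d\tau),\qquad\omega_R(r)=r^{\phi_0}\min(r,R^2/r).$$

The ratio $\omega_R(\tau e^u)/\omega_R(\tau)$ lies between $e^{\phi_0u-|u|}$ and $e^{\phi_0u+|u|}$. By the definition of $\phi_0$, the integral $\int\tau^{-p}\omega_R(\tau)H(d\tau)$ is finite for each $R$ and tends to infinity with $R$. Fubini's theorem gives

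$$\int_0^\infty J(r)\omega_R(r)\frac{dr}r\ge d\int\tau^{-p}\omega_R(\tau)H(d\tau)\longrightarrow\infty.\tag{2.18}$$

On the other hand, (2.17) and Lemma 2.3 give

$$J(r)\le\pi(rz)\{r^2Q(rz)/p-c_0\}\le0\qquad(r\ge r_0).$$

The left side of (2.18) is therefore at most $c_0\int_0^{r_0}\pi(rz)r^{\phi_0}dr$, for every $R$. This is finite, because $\phi_0\ge p$ and propriety of $H$ gives $\int_0^\infty\pi(rz)r^{p-1}dr<\infty$. This contradiction completes the proof. $\square$

The logistic and hyperbolic secant densities both satisfy the assumptions. They are normal scale mixtures by the product formula for $\cosh$, and both have $Y(\infty)=\infty$.

For the logistic density, $\sigma=\tanh(z/2)$, $S=2\sigma^2-1$ and $Y\ge2\sigma^2+\frac23\sigma^4$. Jensen's inequality gives $\Lambda\le\sqrt{15}-4<0$, so (A) applies.

For the hyperbolic secant density, $\sigma=\tanh z$ and $S=3\sigma^2-2$. The root $z_0$ of $z\tanh z=1$ is less than $1.22$. Hence $\Lambda\ge3z_0^{-2}-2>0$, and (B) applies.

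Outside the family (1.2), we have not decided the case $\Lambda=0$, or the case $\Lambda>0$ with $Y(\infty)\le2$.

## REFERENCES

1. Alam, K. (1973). A family of admissible minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **1** 517–525.
2. Angers, J.-F., and Berger, J. O. (1991). Robust hierarchical Bayes estimation of exchangeable means. *Canad. J. Statist.* **19** 39–56.
3. Armagan, A., Dunson, D. B., and Lee, J. (2013). Generalized double Pareto shrinkage. *Statist. Sinica* **23** 119–143.
4. Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.
5. Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. *Ann. Statist.* **4** 33–50.
6. Bhagwat, P., Strawderman, W. E., and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
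7. Brascamp, H. J., and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.
8. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.
9. Faith, R. E. (1978). Minimax Bayes estimators of a multivariate normal mean. *J. Multivariate Anal.* **8** 372–379.
10. Fourdrinier, D., Strawderman, W. E., and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.
11. George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14** 188–205.
12. Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.
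13. Maruyama, Y., and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.
14. McDonald, J. B., and Newey, W. K. (1988). Partially adaptive estimation of regression models via the generalized $t$ distribution. *Econometric Theory* **4** 428–457.
15. Park, T., and Casella, G. (2008). The Bayesian lasso. *J. Amer. Statist. Assoc.* **103** 681–686.
16. Polson, N. G., and Scott, J. G. (2011). Shrink globally, act locally: Sparse Bayesian regularization and prediction. In *Bayesian Statistics 9*, pp. 501–538. Oxford Univ. Press, Oxford.
17. Polson, N. G., Scott, J. G., and Windle, J. (2014). The Bayesian bridge. *J. Roy. Statist. Soc. Ser. B* **76** 713–733.
18. Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. 3rd Berkeley Symp. Math. Statist. Probab.*, Vol. 1, pp. 197–206. Univ. of California Press, Berkeley.
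19. Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
20. Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.
21. Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. In *Proc. 6th Berkeley Symp. Math. Statist. Probab.*, Vol. 1, pp. 51–55. Univ. of California Press, Berkeley.
22. Zhou, H. H., and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* **33** 101–125.
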